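\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\A}{\mathcal A}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Hh}{\mathsf H}
\newcommand{\Ii}{\mathsf I}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The optimal dimension-free local rate of first-order methods for the Perron vector of a nonnegative symmetric tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The power-like method of Bai, Li, Wu and Xu converges $Q$-linearly to the Perron vector of an irreducible nonnegative symmetric tensor of order $m$. We determine how far its convergence factor can be lowered, near the solution and uniformly in the dimension, by any randomized method that uses exact tensor-vector products. On the tensors for which the factor of the power-like method is at most $\sigma$, the best worst-case factor per product is
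\[
q=\frac{1-\sqrt{1-s}}{1+\sqrt{1-s}},\qquad s=\min\Big\{\sigma,\sqrt{\tfrac{\max\{0,\,m\sigma-1\}}{m-1}}\Big\}.
\]
It is approached by extrapolating the power-like iterates. For $\sigma\ge 1/(m-1)$, the minimax error reduction after $k$ products is exactly $2q^k/(1+q^{2k})$. The main result is the lower bound, in which $k$ is fixed and the dimension tends to infinity. It holds for entrywise positive tensors, including matrices, so random rotations are not available. We prove it by reducing real-valued queries to a colouring game on a sparse random hypergraph.
\end{abstract}

{\bf Keywords.} Nonnegative tensor, Perron vector, Power-like method, Query lower bound, Chebyshev acceleration.

{\bf Mathematics Subject Classification (2020).} 15A18, 15A69, 65F15, 68Q17

\section{Introduction}

Fix an integer $m\ge2$ and write $[n]=\{1,\ldots,n\}$ for $n\ge 2$. Let $\mathbb S^{[m,n]}$ be the space of real symmetric tensors $\A=(a_{i_1\ldots i_m})$ with indices in $[n]$. Contracting $m$, $m-1$ or $m-2$ modes of $\A$ with $x\in\R^n$ gives the scalar $\A x^m$, the vector $\A x^{m-1}$ and the matrix $\A x^{m-2}$. Powers $x^{[p]}$, products $x\circ y$, quotients, logarithms and exponentials of vectors are entrywise. We write $\one$ for the all-ones vector and $|\cdot|$ for the Euclidean or Frobenius norm, and put $\mathbb B_+=\{x>0:\sum_ix_i^m=1\}$. A nonnegative tensor is irreducible if every nonempty proper set $\mathbb I\subset[n]$ admits an entry $a_{ii_2\ldots i_m}>0$ with $i\in\mathbb I$ and $i_2,\ldots,i_m\notin\mathbb I$.

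\begin{theorem}{\rm(\cite{CPZ})}\label{PF}
For an irreducible nonnegative $\A$, the equation $\A x^{m-1}=\lambda x^{[m-1]}$ has exactly one solution $(\bar\lambda,\bar x)$ with $\bar x\in\mathbb B_+$, and $\bar\lambda$ is the spectral radius of $\A$.
\end{theorem}

The vector $\bar x$ is the Perron vector. Ng et al.\ \cite{NQZ} computed it by a power method, whose asymptotic rate was estimated by Friedland et al.\ \cite{FGH}. Cipolla et al.\ \cite{CRT} accelerated related iterations by extrapolation. Newton-type methods converge quadratically (see e.g.\ \cite{XBL}), but they solve a linear system at each step. For symmetric tensors, Bai et al.\ \cite{BLWX} derived from a DC program the \emph{power-like method}
\begin{equation}\label{iter}
x_{j+1}=g(x_j),\qquad g(x)=\Big(\frac{\A x^{m-1}\circ x}{\A x^m}\Big)^{[1/m]},
\end{equation}
which uses one product $\A x^{m-1}$ per step. They showed that the spectral radius $\sigma(\A)$ of $g'(\bar x)$ is less than one, and deduced $Q$-linear convergence in the norm $\|p\|_{\bar x}=(\sum_i\bar x_i^{m-2}p_i^2)^{1/2}$. In their experiments, longer steps made the method considerably faster. We ask how much can be gained in this or any other way.

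\begin{definition}\label{def:method}
A \emph{$k$-query method} is given $m$, $n$, a number $\sigma\in(0,1)$ and a point $x_0\in\mathbb B_+$. It chooses $v_1,\ldots,v_k\in\R^n$ in turn, receives each $\A v_t^{m-1}$ exactly, and returns $\hat x\in\R^n$. Each choice is an arbitrary Borel function of the earlier answers and of a random seed.
\end{definition}

\begin{definition}\label{def:err}
Let $\mathbb F_n(\sigma,\varepsilon)$ consist of the pairs $(\A,x_0)$ such that $\A\in\mathbb S^{[m,n]}$ is irreducible and nonnegative, $\sigma(\A)\le\sigma$, $x_0\in\mathbb B_+$ and $0<\|x_0/\bar x-\one\|_\infty\le\varepsilon$. The \emph{dimension-free local minimax error} is
\[
\Err_k(\sigma)=\lim_{\varepsilon\downarrow0}\ \sup_n\ \inf_{k\text{-query methods}}\ \sup_{(\A,x_0)\in\mathbb F_n(\sigma,\varepsilon)}\frac{\E\|\hat x-\bar x\|_{\bar x}}{\|x_0-\bar x\|_{\bar x}}.
\]
\end{definition}

The supremum over $n$ is needed because, in a fixed dimension, finitely many products determine $\A$. Let $C_k$ be the Chebyshev polynomial of degree $k$. Throughout the paper we use
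\begin{equation}\label{mus}
\mu=\max\Big\{0,\frac{m\sigma-1}{m-1}\Big\},\qquad
s=\min\{\sigma,\sqrt\mu\}=
\begin{cases}
0,&\sigma\le\frac1m,\\
\sqrt\mu,&\frac1m<\sigma<\frac1{m-1},\\
\sigma,&\sigma\ge\frac1{m-1},
\end{cases}
\end{equation}
and, for $0\le t<1$,
\[
q(t)=\frac{1-\sqrt{1-t}}{1+\sqrt{1-t}},\qquad \Theta_k(t)=\frac{2q(t)^k}{1+q(t)^{2k}}.
\]
Thus $\Theta_k(t)=1/C_k(2/t-1)$ for $t>0$.

For matrices without sign constraints, lower bounds of Chebyshev type are well developed. Nemirovsky \cite{Nem} treated deterministic methods for linear equations. Simchowitz et al.\ \cite{SER} treated randomized methods for leading eigenvectors. Reductions of randomized methods to block Krylov methods appear in \cite{Che,BN,DEM,Sha}. These proofs rely on rotations, which destroy nonnegativity. Adding a constant to the entries does not repair this, since it creates a gap that grows with the dimension. Moreover, sign constraints can really help: Jambulapati et al.\ \cite{JSS} recover a spectral approximation of a graph Laplacian from a number of products that is polylogarithmic in the dimension and the condition number. We are not aware of an earlier sharp lower bound for randomized computation of the Perron vector, even for $m=2$.

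In this paper we prove that $\Err_k(\sigma)\ge\Theta_k(s)$ for every $k$, that equality holds when $\sigma\ge1/(m-1)$, and that $\Err_k(\sigma)^{1/k}\to q(s)$ for every $\sigma$ (Theorem \ref{th:main}). The upper bounds only combine the iterates of (\ref{iter}). So, in the sense of Definition \ref{def:err}, no choice of query points yields a better factor than the power-like sequence does. For nonnegative symmetric matrices whose two largest eigenvalues have ratio at most $\mu$, the optimal factor is the Chebyshev factor of the interval $[-\sqrt\mu,\mu]$. The square root enters the upper bound through an observation of Buhai et al.\ \cite{BHSV} on negative eigenvalues of graphs, sharpened by Ding et al.\ \cite{DHLZ}.

Section \ref{lin} linearizes the power-like method, and Section \ref{upper} proves the upper bounds. Section \ref{hard} constructs the hard tensors. Section \ref{game} analyses a discrete query game on the underlying hypergraph. Section \ref{lower} reduces real queries to that game and proves the lower bound. Section \ref{conc} concludes.

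\section{Linearized iteration and its properties}\label{lin}

In this section, $\A\in\mathbb S^{[m,n]}$ is irreducible and nonnegative. We revisit the linearization of \cite{BLWX}, because we need remainders that do not depend on $\A$ or $n$.

For $x>0$, the matrix
\[
P(x)_{ij}=\frac{(\A x^{m-2})_{ij}\,x_j}{(\A x^{m-1})_i}
\]
is stochastic and reversible with respect to $x\circ\A x^{m-1}$. For $\|u\|_\infty\le1$ we have
\begin{equation}\label{expand}
\begin{gathered}
\log\big(\A(x\circ\exp u)^{m-1}\big)=\log(\A x^{m-1})+(m-1)P(x)u+\varrho(u),\\
0\le\varrho(u)\le c\,P(x)u^{[2]},
\end{gathered}
\end{equation}
where $c$ depends only on $m$. Indeed, draw $(i_2,\ldots,i_m)$ with probability proportional to $a_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m}$, and put $Y=u_{i_2}+\cdots+u_{i_m}$. Then $\varrho(u)_i=\log\E\exp(Y-\E Y)$, where $|Y|\le m-1$ and $\E Y^2\le(m-1)^2(P(x)u^{[2]})_i$.

Put $\pi=\bar x^{[m]}$, $P=P(\bar x)$ and $T=(I+(m-1)P)/m$. Let $\mu(\A)$ be the second largest eigenvalue of $P$, and let $\|\cdot\|_\pi$ be the norm of $L^2(\pi)$. Note that $\|x-\bar x\|_{\bar x}=\|x/\bar x-\one\|_\pi$. Finally, let $(J_1,\ldots,J_m)$ have the law $a_{i_1\ldots i_m}\bar x_{i_1}\cdots\bar x_{i_m}/\bar\lambda$. It is exchangeable with marginal $\pi$, and $\E[u_{J_1}u_{J_2}]=\langle u,Pu\rangle_\pi$.

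\begin{proposition}\label{prop:lin}
The following statements hold, with constants that depend only on $m$ and $k$.
\begin{description}
\item[(i)] The eigenvalues of $T$ on the $\pi$-orthogonal complement of $\one$ lie in $[0,\sigma(\A)]$, and $\sigma(\A)=(1+(m-1)\mu(\A))/m$.
\item[(ii)] Let $x_j=\bar x\circ\exp u_j$ be generated by (\ref{iter}) from $x_0\in\mathbb B_+$ with $\|x_0/\bar x-\one\|_\infty\le\varepsilon$. Put $\tilde u=u_0-(\pi^Tu_0)\one$. For small $\varepsilon$ and $0\le j\le k$,
\[
\|u_j\|_\infty=O(\varepsilon),\qquad\|u_j-T^j\tilde u\|_\pi=O(\varepsilon)\|\tilde u\|_\pi .
\]
\item[(iii)] For $x\in\mathbb B_+$ we have $1-\A x^m/\bar\lambda\ge\frac12(1-\mu(\A))\|x-\bar x\|^2_{\bar x}$. If also $\|x/\bar x-\one\|_\infty\le\frac12$, then $1-\A x^m/\bar\lambda=O(\|x-\bar x\|_{\bar x}^2)$.
\end{description}
\end{proposition}

\begin{proof}
Let $x=\bar x\circ\exp u$ with $\|u\|_\infty\le1$, and $g(x)=\bar x\circ\exp u^+$. By (\ref{expand}),
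\begin{equation}\label{step}
\begin{gathered}
u^+=Tu+\tfrac1m\varrho(u)-\tfrac1m\log(\A x^m/\bar\lambda)\one,\\
\A x^m/\bar\lambda=\E\exp\Big(\sum_lu_{J_l}\Big)=1+m\pi^Tu+O(\|u\|_\pi^2).
\end{gathered}
\end{equation}

(i) By (\ref{step}), $g'(\bar x)$ is similar to $T-\one\pi^T$. Also $m^2\langle u,Tu\rangle_\pi=\E(\sum_lu_{J_l})^2\ge0$.

(ii) If $x\in\mathbb B_+$, then $\pi^T\exp(mu)=1$, so $\pi^Tu=O(\|u\|_\pi^2)$. Since $P$ is a contraction in both norms, (\ref{step}) gives $\|u^+-Tu\|_\infty=O(\|u\|^2_\infty)$ and $\|u^+-Tu\|_\pi=O(\|u\|_\infty\|u\|_\pi)$. The claim follows by induction on $j$.

(iii) The upper bound follows from (\ref{step}) and $\pi^Tu=O(\|u\|_\pi^2)$. For the lower bound put $w=(x/\bar x)^{[m/2]}$, so that $\|w\|_\pi=1$. The arithmetic-geometric mean inequality for the $m$ cyclic products $w_{J_l}w_{J_{l+1}}$ gives
\[
\A x^m/\bar\lambda\le\langle w,Pw\rangle_\pi\le1-(1-\mu(\A))\big(1-(\pi^Tw)^2\big).
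\]
Finally, $1-(\pi^Tw)^2\ge1-\pi^Tw=\frac12\|w-\one\|_\pi^2\ge\frac12\|x/\bar x-\one\|_\pi^2$.
\end{proof}

The next fact is a case of \cite[inequality (3.9)]{DHLZ}, which refines \cite[Theorem 4.1]{BHSV}. We include the short argument for completeness.

\begin{proposition}\label{prop:out}
If $\mu(\A)\le\mu$ and $\tau>\sqrt\mu$, then $P$ has at most $(1-\mu)/(\tau^2-\mu)$ eigenvalues below $-\tau$.
\end{proposition}

\begin{proof}
Let $f:[n]\to\R^r$ collect $r$ orthonormal eigenfunctions with such eigenvalues. Put $F=ff^T/|f|$, with $F=0$ where $f=0$. Then $\E|F(J_1)|^2=r$. Bessel's inequality, applied to the components of $f/|f|$, gives $|\E F(J_1)|^2\le1$. By the Cauchy--Schwarz inequality,
\begin{align*}
\tau^2r^2&\le\big(\E\langle f(J_1),f(J_2)\rangle\big)^2\\
&\le\E\big[|f(J_1)||f(J_2)|\big]\;\E\langle F(J_1),F(J_2)\rangle\le r(\mu r+1-\mu).\qedhere
\end{align*}
\end{proof}

\section{Extrapolated power-like method and its convergence}\label{upper}

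In this section, we combine the iterates of (\ref{iter}) by classical tools: Chebyshev semi-iteration \cite{GV}, reduced rank extrapolation \cite{Sidi}, and polynomials that vanish at outlying eigenvalues \cite{AL}.

Let $\mathbb P$ be a compact set of polynomials $p(t)=\sum_jc_jt^j$ with $p(1)=1$. It consists either of one polynomial of degree $k$, or of polynomials of degree $k-1$. The norm $\|\cdot\|_{x_0}$ is defined like $\|\cdot\|_{\bar x}$.

\begin{algorithm}[!htbp]
\caption{(Extrapolated power-like method)}\label{alg}
\begin{algorithmic}[1]
\STATE Given $x_0\in\mathbb B_+$, compute $x_1,\ldots,x_k$ by (\ref{iter}).
\STATE If $\mathbb P$ has one element, let $p$ be that element. Otherwise choose $p\in\mathbb P$ that minimizes $\|\sum_jc_j(x_{j+1}-x_j)\|_{x_0}$.
\STATE Return $\hat x=(\sum_jc_jx_j^{[m]})^{[1/m]}$ if the sum is positive, and $\hat x=x_0$ otherwise.
\end{algorithmic}
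\end{algorithm}

By Proposition \ref{prop:lin}(ii), the sum in Step 3 is positive for small $\varepsilon$. Moreover, up to errors $O(\varepsilon)\|\tilde u\|_\pi$,
\begin{equation}\label{approx}
\begin{gathered}
\|x_0-\bar x\|_{\bar x}\approx\|\tilde u\|_\pi,\qquad\|\hat x-\bar x\|_{\bar x}\approx\|p(T)\tilde u\|_\pi,\\
\Big\|\sum_jc_j(x_{j+1}-x_j)\Big\|_{x_0}\approx\|(I-T)p(T)\tilde u\|_\pi .
\end{gathered}
\end{equation}
The constants depend only on $m$, $k$ and $\mathbb P$.

\begin{theorem}\label{th:upper}
Let $0<\sigma<1$. Algorithm \ref{alg}, with suitable sets $\mathbb P$, gives
\begin{description}
\item[(i)] $\Err_k(\sigma)\le\Theta_k(\sigma)$ for all $k\ge1$; and
\item[(ii)] $\limsup_{k\to\infty}\Err_k(\sigma)^{1/k}\le q(\sqrt\mu)$.
\end{description}
\end{theorem}

\begin{proof}
(i) Take $p(t)=\Theta_k(\sigma)C_k(2t/\sigma-1)$, and use (\ref{approx}) and Proposition \ref{prop:lin}(i).

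(ii) Fix $\tau\in(\sqrt\mu,1)$. Put $r=\lfloor(1-\mu)/(\tau^2-\mu)\rfloor$ and $s_\tau=(\tau+\mu)/(1+\tau)$, and let $k>r+1$. With $b=(mt-1)/(m-1)$, let $\mathbb P$ consist of the polynomials
\[
\Theta_{k-1-r}(s_\tau)\,C_{k-1-r}\Big(\frac{2b+\tau-\mu}{\tau+\mu}\Big)\prod_{j=1}^r\frac{b-b_j}{1-b_j},\qquad b_1,\ldots,b_r\in[-1,-\tau].
\]
The change from $t$ to $b$ maps eigenvalues of $T$ to those of $P$. For $b\in[-\tau,\mu]$, each factor of the last product lies in $[0,1]$. By Proposition \ref{prop:out}, some $p^*\in\mathbb P$ vanishes at every eigenvalue with $b<-\tau$. Hence $\|(I-T)p^*(T)\tilde u\|_\pi\le\Theta_{k-1-r}(s_\tau)\|\tilde u\|_\pi$. By (\ref{approx}), the chosen $p$ satisfies
\[
(1-\sigma)\|p(T)\tilde u\|_\pi\le\|(I-T)p(T)\tilde u\|_\pi\le\big(\Theta_{k-1-r}(s_\tau)+O(\varepsilon)\big)\|\tilde u\|_\pi .
\]
Thus $\Err_k(\sigma)\le2q(s_\tau)^{k-1-r}/(1-\sigma)$. Let $k\to\infty$, and then $\tau\downarrow\sqrt\mu$, so that $s_\tau\to\sqrt\mu$.
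\end{proof}

\section{Hard tensors and their properties}\label{hard}

From here until Theorem \ref{th:lower}, we fix $k\ge1$, $\sigma\in(1/m,1)$ and $0<\theta<\Theta_k(s)$. Each index will carry a hidden label with $k+1$ coordinates. The aim is that one query uncovers only one more coordinate, while the Perron vector depends on the last one.

For $a\in\R^{k+1}$, write $a_{\le t}$ for its first $t$ coordinates and $a_{>t}$ for the others. For a tuple $z=(z^1,\ldots,z^m)$ of labels, put $z_{\le t}=(z^1_{\le t},\ldots,z^m_{\le t})$.

\begin{proposition}\label{prop:kernel}
There are a finite set $\Omega\subset\R^{k+1}$ and an exchangeable law $K$ of $z\in\Omega^m$, with full support, that have the following properties. Here $\nu$ is the law of $z^1$, and $Qf(a)=\E[f(z^2)\mid z^1=a]$.
\begin{description}
\item[(i)] For $1\le t\le k$ and $l\in[m]$, the vector $z^l_{>t}$ is independent of $(z^l_{\le t},z_{\le t-1})$.
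\item[(ii)] The eigenvalues of $Q$ on functions of mean zero lie in $(-1,\mu)$.
\item[(iii)] The coordinate $a_1$ has mean zero, and the mean-zero solution $h$ of $(I-Q)h=a_1$ satisfies $\|h-\E_\nu[h\mid a_{\le k}]\|_\nu>\theta\|h\|_\nu$.
\end{description}
\end{proposition}

\begin{proof}
We start with the classical extremal matrix for Krylov methods (cf.\ \cite{Nem,Sha}). Put $\tau=\min\{\sqrt\mu,1/(m-1)\}$, so that $(\tau+\mu)/(1+\tau)=s$. Choose $-\tau<b_-<0<b_+<\mu$ so close to the ends that
\[
\Lambda:=C_k\Big(\frac{2-b_+-b_-}{b_+-b_-}\Big)<\frac1\theta .
\]
Let $b_0,\ldots,b_k$ be the extremal points of the Chebyshev polynomial of $[b_-,b_+]$, and let $\ell_j$ be their Lagrange polynomials. The signs of $\ell_j(1)$ alternate, so $\sum_j|\ell_j(1)|=\Lambda$. Put $B=\diag(b_j)$ and $w_j=(|\ell_j(1)|/\Lambda)^{1/2}$. If $\deg p\le k$ and $p(1)=1$, then
\[
1=\sum_j\ell_j(1)p(b_j)\le\Lambda\sum_jw_j^2|p(b_j)|\le\Lambda|p(B)w|,\qquad |w|=1.
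\]
The vector $(I-B)w$ is cyclic for $B$. Pass to its Lanczos basis and rescale $w$. Then $B$ is tridiagonal and $(I-B)w$ is the first basis vector. The first $k$ basis vectors span the set of all $w-p(B)w$ with $p$ as above. Therefore the last coordinate of $w$ satisfies $|w_{k+1}|\ge|w|/\Lambda$.

Let $\xi^1,\ldots,\xi^m\in\R^{k+1}$ be centred and jointly Gaussian, with $\E\xi^l(\xi^l)^T=I$ and $\E\xi^l(\xi^{l'})^T=B$ for $l\ne l'$. This law exists and is nondegenerate, because $I-B$ and $I+(m-1)B$ are positive definite. It has property (i), because $B$ is tridiagonal.

Let $\tilde Qf(\xi^1)=\E[f(\xi^2)\mid\xi^1]$. By Mehler's formula, the products of Hermite polynomials in the eigencoordinates of $B$ form an eigenbasis of $\tilde Q$, with eigenvalues $\prod_jb_j^{\alpha_j}$. Those of total degree one lie in $[b_-,b_+]$. Those of higher degree have modulus at most $\max\{b_-^2,b_+^2\}<\mu$. So the spectrum of $\tilde Q$ on mean-zero functions is a compact subset of $(-1,\mu)$.

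The function $h^*(\xi)=w^T\xi$ solves $(I-\tilde Q)h^*=\xi_1$. Its $L^2$ distance from the functions of $\xi_{\le k}$ is $|w_{k+1}|>\theta\|h^*\|$.

Now obtain $z^l$ by rounding each coordinate of $\xi^l$ to the nearest point of $N^{-1}\mathbb Z\cap[-N,N]$. Coordinatewise rounding preserves (i), and $a_1$ has mean zero by symmetry. Let $E_N$ be the conditional expectation given the rounded vector. Then $Q$ is the compression $E_N\tilde QE_N$, which gives (ii). As $N\to\infty$, we have $E_N\to I$ strongly, and hence
\[
(I-Q)(h-E_Nh^*)=a_1-E_N(I-\tilde Q)E_Nh^*\to0\quad\text{in }L^2 .
\]
By (ii), $h\to h^*$. Every function of $a_{\le k}$ is a function of $\xi_{\le k}$, so (iii) holds for large $N$.
\end{proof}

We fix such $N$ and $K$, and let $n\to\infty$. Implied constants will not depend on $n$, on the method, or on the small parameter $\delta$ below. Put
\begin{equation}\label{param}
\begin{gathered}
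L=\lceil\log n\rceil,\qquad D=L^8,\qquad\kappa=\frac1{LD^k},\\
R=\frac{L^{13}}\kappa,\qquad M=R^{2m},\qquad\eta=\frac1{ML^4}.
\end{gathered}
\end{equation}
All of these are fixed powers of $L$. For $e\in[n]^m$, let $\mathcal U_e$ be the tensor with entry one at $e$ and zeros elsewhere. Let $\Sym$ denote averaging over the permutations of the modes.

\medskip\noindent{\bf The signal.} A \emph{hypergraph} $\Gamma$ will mean a family of permutations $\iota_{d,l}$ of $[n]$, where $d\in[D]$ and $l\in[m]$. Its \emph{layer} $d$ consists of the $n$ edges $(\iota_{d,1}(r),\ldots,\iota_{d,m}(r))$, $r\in[n]$. Put $\mathcal S_\Gamma=D^{-1}\sum_e\mathcal U_e$, where the sum runs over the edges of all layers.

Round the probabilities of $K$ down to multiples of $1/n$, and add the deficit to one tuple $(a,\ldots,a)$. This gives an exchangeable law $K_n=K+O(1/n)$, with marginal $\nu_n$. Fix a list $z(1),\ldots,z(n)\in\Omega^m$ with empirical law $K_n$. Draw a labelling $\omega:[n]\to\Omega$ uniformly among those with empirical law $\nu_n$. Given $\omega$, draw the $\iota_{d,l}$ independently and uniformly subject to
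\[
\omega(\iota_{d,l}(r))=z^l(r),\qquad r\in[n].
\]

\noindent{\bf The noise.} Fix a list $G$ of $Mn$ tuples in $[n]^m$ such that
\begin{description}
\item[(G1)] each index occurs in each position at most $2M$ times;
\item[(G2)] no three members agree in the same two positions;
\item[(G3)] all $f_1,\ldots,f_m:[n]\to[-1,1]$, with averages $\langle f_l\rangle$, satisfy
\[
\Big|\sum_{e\in G}\prod_lf_l(e_l)-Mn\prod_l\langle f_l\rangle\Big|\le2n\sqrt{mM}.
\]
\end{description}
Independent uniform tuples have these properties with probability $1-o(1)$. For (G1) use the Chernoff bound. The expected number of violations of (G2) is $O(M^3/n)$. By multilinearity, (G3) needs to be checked only for the $2^{mn}$ choices of sign functions. Each of them fails with probability at most $2\exp(-2mn)$ by Hoeffding's inequality.

With independent standard Gaussian variables $\gamma_e,\gamma'_e$, define
\[
\mathcal W=\Sym\Big(\eta\sum_{e\in G}(L+\gamma_e)\,\mathcal U_e+n^{-m}\sum_{e\in[n]^m}(L+\gamma_e')\,\mathcal U_e\Big).
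\]
Let $\mathcal D$ be the diagonal tensor with entries $N+\omega(i)_1\ge0$. The hard tensor is
\begin{equation}\label{hardA}
\A=\Sym\mathcal S_\Gamma+\delta\mathcal D+\mathcal W .
\end{equation}

\begin{theorem}\label{th:hard}
For each sufficiently small fixed $\delta>0$, with probability $1-o(1)$, the tensor (\ref{hardA}) is entrywise positive, $\sigma(\A)\le\sigma$, and
\[
n^{1/m}\bar x_i=1+\frac\delta{m-1}h(\omega(i))+O(\delta^2)\quad\text{for all }i\in[n].
\]
\end{theorem}

\begin{proof}
With probability $1-o(1)$, all the Gaussian variables have modulus less than $L$. Then $\mathcal W$ is positive, and $\mathcal W\one^{m-1}=O(L^{-3})$ entrywise by (G1). We work on this event and condition on $\omega$.

\emph{An approximate eigenvector.} Consider the following equations for $y:\Omega\to\R$ and $\lambda^*\in\R$:
\[
\E_K\Big[\exp\sum_{l=2}^m\big(y(z^l)-y(a)\big)\,\Big|\,z^1=a\Big]+\delta(N+a_1)=\lambda^*,\qquad\E_\nu\exp(my)=1 .
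\]
At $\delta=0$ they are solved by $(0,1)$. The derivative there is
\[
(\dot y,\dot\lambda)\mapsto\big((m-1)(Q-I)\dot y-\dot\lambda,\ m\E_\nu\dot y\big),
\]
which is invertible. The implicit function theorem gives a solution with $y=\delta h/(m-1)+O(\delta^2)$.

Put $x_i^*=\exp y(\omega(i))$. For fixed $i$, the numbers $\iota_{d,l}^{-1}(i)$ are independent and uniform on the sets $\{r:z^l(r)=\omega(i)\}$. Thus $((\Sym\mathcal S_\Gamma)(x^*)^{m-1})_i$ is an average of $mD$ bounded independent terms. Hoeffding's inequality and a union bound over $i$ give, with probability $1-o(1)$,
\begin{equation}\label{resid}
\log(\A(x^*)^{m-1})-(m-1)\log x^*=(\log\lambda^*)\one+\varrho_0,\qquad\|\varrho_0\|_\infty=O(L^{-3}).
\end{equation}

\emph{The spectrum.} The matrix $Y=(\Sym\mathcal S_\Gamma)\one^{m-2}$ is an average of $D$ independent symmetric stochastic matrices. Their mean $\bar Y$ has entries
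\[
\bar Y_{ij}=\frac{K_n(z^1=\omega(i),\,z^2=\omega(j))}{n\,\nu_n(\omega(i))\,\nu_n(\omega(j))}.
\]
Its eigenvalues are those of $Q$, up to $o(1)$, together with zeros. The matrix Hoeffding inequality \cite[Theorem 1.3]{Tropp} says that an average of $D$ independent centred symmetric $n\times n$ matrices of norm at most $2$ has norm at least $t$ with probability at most $2n\exp(-Dt^2/32)$. So $\|Y-\bar Y\|_2\le1/L$ with probability $1-o(1)$.

Let $x=\one+O(\delta)$ entrywise. The matrix $P(x)$ is similar to $X(\A x^{m-2})X$, where $X=\diag(x/\A x^{m-1})^{1/2}$. This symmetric matrix differs from $Y$ by a matrix with absolute row sums $O(\delta)+o(1)$. By Weyl's inequality, for small $\delta$ all eigenvalues of $P(x)$ except the largest lie in a fixed compact subset of $(-1,\mu)$.

\emph{The exact eigenvector.} Let $P_*=P(x^*)$. Its stationary law $\pi_*$ has entries of order $1/n$. Hence
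\[
\|P_*^j-\one\pi_*^T\|_{\infty\to\infty}\le\min\{2,O(\sqrt n)c^j\}
\]
for a constant $c<1$. The matrix $Z=\sum_{j\ge0}(P_*^j-\one\pi_*^T)$ therefore has $\|Z\|_{\infty\to\infty}=O(L)$, and $(I-P_*)Z=I-\one\pi_*^T$.

By (\ref{expand}) and (\ref{resid}), $x^*\circ\exp u$ is an eigenvector if $\varrho_0+\varrho(u)-(m-1)(I-P_*)u$ is a multiple of $\one$. This holds at every fixed point of
\[
u\mapsto Z(\varrho_0+\varrho(u))/(m-1).
\]
The map sends the cube $\|u\|_\infty\le L^{-3/2}$ into a cube of radius $O(L^{-2})$, so Brouwer's theorem gives a fixed point. Since $n^{-1}\sum_i(x^*_i)^m\to1$, Theorem \ref{PF} yields $n^{1/m}\bar x=x^*+o(1)$ entrywise. Finally $P(\bar x)=P(n^{1/m}\bar x)$, so $\mu(\A)<\mu$ and $\sigma(\A)<\sigma$.
\end{proof}

\section{A colouring game}\label{game}

In this section, we replace products by discrete queries. A \emph{colouring} is a map $\chi$ from $[n]$ to a fixed set of $L^{O(1)}$ colours. The \emph{view} of $\Gamma$ under $\chi$ lists, for every $(d,l,i)$, the colours $(\chi(e_1),\ldots,\chi(e_m))$ of the unique edge $e$ in layer $d$ with $e_l=i$.

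A \emph{strategy} is a deterministic rule that produces colourings $\chi_1,\ldots,\chi_{k+1}$. The colouring $\chi_{t+1}$ may depend on $\omega_{\le t}=(\omega(i)_{\le t})_{i\in[n]}$ and on the views under $\chi_1,\ldots,\chi_t$.

We use a first-moment count, in the spirit of the entropy inequalities for random regular graphs \cite{BS}. Write $\Hh$ and $\Ii$ for entropy and mutual information. The basic estimate is the following one \cite[Chapter 2]{CK}. Fix a sequence $y$ of length $n$ and an attainable joint empirical law of $(x,y)$ on an alphabet of size $A$. Then the number of sequences $x$ that realize this law lies between $(n+1)^{-A}\exp(n\Hh(x\mid y))$ and $\exp(n\Hh(x\mid y))$. For us the factor $(n+1)^A$ is always $\exp(L^{O(1)})$.

Fix a strategy and an outcome $(\omega,\Gamma)$. For a layer $d$ and a uniform $r\in[n]$, consider the variables
\[
z=z(r),\quad c_j^l=\chi_j(\iota_{d,l}(r)),\quad c_j=(c_j^1,\ldots,c_j^m),\quad c_{\le t}=(c_1,\ldots,c_t).
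\]
Call their joint law the \emph{table} of layer $d$, and let $\Hh_d,\Ii_d$ refer to this law. By the chain rule,
\[
\Delta_{t,d}:=\sum_{j\le t}\sum_l\Hh_d(c_j^l\mid c_{\le j-1},z^l)-\Hh_d(c_{\le t}\mid z)\ge0 .
\]

\begin{proposition}\label{prop:count}
Let $0\le t\le k$, $t\le p\le k+1$, $d_0\in[D]$ and $l_0\in[m]$. A given family of $D$ tables occurs with probability at most $\exp(n\Xi+L^{O(1)})$, where
\[
\Xi=\sum_d\Big(\sum_l\Ii_d(c_{\le t};z^l\mid z^l_{\le p})-\Delta_{t,d}\Big)-\Ii_{d_0}(c_{\le t},c_{t+1}^{l_0};z^{l_0}\mid z^{l_0}_{\le p}).
\]
\end{proposition}

\begin{proof}
Through the bijection $\iota_{d,l}$, the table of layer $d$ prescribes the joint empirical law, over $i\in[n]$, of $\omega(i)$, the colours of $i$, and the entries of the views at $(d,l,i)$. We first count the possible values of $\omega$ and of the first $t$ views, choosing them in the following order.
\begin{itemize}
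\item There are at most $\exp(n\Hh(z^1_{\le p}))$ choices of $\omega_{\le p}$.
\item For $j=1,\ldots,t$, the earlier choices determine $\chi_j$. The part $(d,l)$ of the $j$-th view then has at most $\exp(n\Hh_d(c_j\mid c_{\le j-1},c_j^l,z^l_{\le p}))$ values.
\item Since $p\ge t$, the colouring $\chi_{t+1}$ is now determined. The rest of $\omega$ has at most $\exp(n\Hh_{d_0}(z^{l_0}\mid z^{l_0}_{\le p},c_{\le t},c^{l_0}_{t+1}))$ values.
\end{itemize}

Next we bound the probability that one such choice occurs together with the given tables. The labelling has probability at most $\exp(-n\Hh(z^1)+O(L))$. Condition on it. In layer $d$, there are at most $\exp(n\Hh_d(c_{\le t}\mid z))$ possible functions $r\mapsto c_{\le t}(r)$. For each fixed function, the views prescribe its composition with every $\iota_{d,l}^{-1}$. This composition is uniform on a set of size at least $\exp(n\Hh_d(c_{\le t}\mid z^l)-L^{O(1)})$, and the permutations are independent.

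Multiply these bounds. The factors that concern $\omega$ give the last term of $\Xi$. Layer $d$ contributes $n$ times
\[
\Hh_d(c_{\le t}\mid z)-\sum_l\Hh_d(c_{\le t}\mid z^l)+\sum_{j\le t}\sum_l\Hh_d(c_j\mid c_{\le j-1},c_j^l,z^l_{\le p})
\]
to the exponent. By the chain rule, the double sum equals
\[
\sum_l\Hh_d(c_{\le t}\mid z^l_{\le p})-\sum_{j\le t}\sum_l\Hh_d(c_j^l\mid c_{\le j-1},z^l_{\le p}).
\]
Replacing $z^l_{\le p}$ by $z^l$ in the subtracted terms can only increase this expression. That gives $\Xi$.
\end{proof}

\begin{theorem}\label{th:game}
There is a constant $C$ such that the following holds for large $n$ and every strategy. Except with probability $\exp(-n\kappa/2)$, the empirical law of $(\chi_{k+1}(i),\omega(i))$, $i\in[n]$, satisfies
\begin{equation}\label{small}
\Ii(\chi_{k+1};\omega\mid\omega_{\le k})\le C/L .
\end{equation}
\end{theorem}

\begin{proof}
There are $\exp(L^{O(1)})$ families of tables. By Proposition \ref{prop:count}, outside an event of probability $\exp(-n\kappa/2)$ we have $\Xi\ge-\kappa$ for all $t,p,d_0,l_0$. Put
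\[
\alpha_{t+1}=\max_{d,l}\Ii_d(c_{\le t},c^l_{t+1};z^l\mid z^l_{\le t}).
\]
The choice $p=k+1$ gives $\Delta_{t,d}\le\kappa$. The choice $p=t$ gives
\begin{equation}\label{rec}
\alpha_{t+1}\le\kappa+\sum_{d,l}\Ii_d(c_{\le t};z^l\mid z^l_{\le t}).
\end{equation}
In particular $\alpha_1\le\kappa$. For $t\ge1$, the chain rule gives
\[
\Ii_d(c_{\le t};z^l\mid z^l_{\le t})\le\Ii(z_{\le t-1};z^l\mid z^l_{\le t})+\Ii_d(c_{\le t};z\mid z_{\le t-1}).
\]
The first term vanishes under $K$ by Proposition \ref{prop:kernel}(i). As $K$ has full support, it is $O(1/n)$ under $K_n$. For the second term, use
\[
\Hh_d(c_{\le t}\mid z_{\le t-1})\le\sum_{j\le t}\sum_l\Hh_d(c_j^l\mid c_{\le j-1},z^l_{\le j-1}).
\]
It follows that
\begin{align*}
\Ii_d(c_{\le t};z\mid z_{\le t-1})&\le\Delta_{t,d}+\sum_{j\le t}\sum_l\Ii_d(c_j^l;z^l\mid c_{\le j-1},z^l_{\le j-1})\\
&\le\kappa+m\sum_{j\le t}\alpha_j .
\end{align*}
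Inserting these bounds in (\ref{rec}), we obtain $\alpha_{t+1}=O(D^t\kappa)$ by induction. The left side of (\ref{small}) is at most $\alpha_{k+1}=O(1/L)$.
\end{proof}

\section{The lower bound}\label{lower}

An exact real product can reveal far more than a view. For instance, one product determines a matrix with entries in $\{0,1\}$. In this section, we show that the noise $\mathcal W$ removes this advantage.

The tensor $\mathcal W-\E\mathcal W$ is a nondegenerate Gaussian element of $\mathbb S^{[m,n]}$. Let $\|\cdot\|_*$ be the Euclidean norm in which it is standard. This is the least norm of a coefficient vector $(\gamma,\gamma')$ that produces the given tensor. In particular, for any vector $b$ and any tensor $\mathcal E$,
\begin{equation}\label{star}
\Big\|\Sym\sum_{e\in G}b_e\,\mathcal U_e\Big\|_*\le|b|/\eta,\qquad\|\Sym\mathcal E\|_*\le n^m|\mathcal E| .
\end{equation}
For a subspace $V\subset\R^n$, let
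\[
\mathbb L_V=\{\mathcal E\in\mathbb S^{[m,n]}:\mathcal Ev^{m-1}=0\text{ for all }v\in V\}.
\]
Let $\Pi_V$ be the $*$-orthogonal projector with kernel $\mathbb L_V$. Then $\Pi_V\A$ determines $\A v^{m-1}$ for all $v\in V$.

\begin{proposition}\label{prop:cover}
Fix $k'$ and let $n$ be large. For every subspace $V$ with $\dim V\le k'$, there are a colouring $\chi_V$ and a function of $\Gamma$, called the \emph{message}, with the following properties.
\begin{description}
\item[(i)] The message takes at most $\exp(n\kappa/L)$ values.
\item[(ii)] If two hypergraphs $\Gamma,\Gamma'$ have the same view under $\chi_V$ and the same message, then $\|\Pi_V\Sym(\mathcal S_\Gamma-\mathcal S_{\Gamma'})\|_*^2\le n\kappa/L$.
\end{description}
\end{proposition}

\begin{proof}
\emph{Step 1: removing large rows.} This step is a form of outlier removal as in \cite{DV}. Let the columns of $X$ be an orthonormal basis of $V$, and let $X_i^T$ be its rows. Put $\zeta=n^{-2m-2}$, and choose $U\subset[n]$ to minimize
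\[
\log\det\Big(\zeta I+\sum_{i\in U}X_iX_i^T\Big)+\frac Rn\,\#([n]\setminus U).
\]
Comparison with $[n]$ gives $\#([n]\setminus U)=O(nL/R)$. Comparison with $U\setminus\{i\}$ gives
\[
X_i^T\Big(\zeta I+\sum_{j\in U}X_jX_j^T\Big)^{-1}X_i\le R/n,\qquad i\in U.
\]
Rotate the basis so that $\sum_{i\in U}X_iX_i^T=\diag(\beta_a)$. Call column $a$ \emph{heavy} if $\beta_a\ge\zeta$. Let $\psi_i=(\sqrt{n/\beta_a}\,X_{ia})_{a\text{ heavy}}$ for $i\in U$, and let $\psi_i=0$ otherwise. Then
\begin{equation}\label{iso}
\frac1n\sum_i\psi_i\psi_i^T=I,\qquad|\psi_i|^2\le2R .
\end{equation}
Let $\chi_V(i)$ be $\psi_i$ rounded to the grid of mesh $1/M$. This uses $L^{O(1)}$ colours.

\emph{Step 2: the noise covers almost all directions.} For a tensor $\mathcal E$, not necessarily symmetric, define a vector $\Phi(\mathcal E)$ of dimension $O(n)$ by its blocks
\[
\Phi(\mathcal E)_{l,i}=\sum_{e:\,e_l=i}\mathcal E_e\bigotimes_{l'\ne l}\psi_{e_{l'}},\qquad(l,i)\in[m]\times U .
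\]
Note that $\Phi(\mathcal U_e)=0$ unless $e\in U^m$. Put $\Sigma=\sum_{e\in G}\Phi(\mathcal U_e)\Phi(\mathcal U_e)^T$. We bound the nuclear norm of $\Sigma-MI$.

Fix $l$ and a position inside the diagonal blocks $(l,i)$. The entry of $\Sigma$ there is
\[
\sum_{e\in G:\,e_l=i}\ \prod_{l'\ne l}f_{l'}(e_{l'}),
\]
where each $f_{l'}$ is a product of two coordinates of $\psi$. By (\ref{iso}), we have $|f_{l'}|\le2R$, and $M\prod_{l'\ne l}\langle f_{l'}\rangle$ is the corresponding entry of $MI$. Apply (G3), taking for $f_l(i)$ the sign of the difference when $i\in U$, and zero otherwise. This shows that the moduli of the entries in the diagonal blocks of $\Sigma-MI$ sum to $O(R^{m-1}n\sqrt M)$.

An off-diagonal block vanishes unless its two values of $l$ differ. These blocks contain $O(Mn)$ nonzero entries, each of size $O(R^{m-1})$ by (G2). The off-diagonal part thus has Frobenius norm $O(R^{m-1}\sqrt{Mn})$, and nuclear norm $O(R^{m-1}n\sqrt M)$.

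Let $F$ be spanned by the eigenvectors of $\Sigma$ with eigenvalues below $M/2$. The two bounds give
\[
\dim F=O(R^{m-1}n/\sqrt M)=O(n/R).
\]

\emph{Step 3: the message.} Its first part lists, layer by layer, the edges of $\Gamma$ that contain an index outside $U$. This part has $\exp(O(DL\cdot nL/R))$ values. Its second part gives the projection of $\Phi(\mathcal S_\Gamma)$ on $F$, with coordinates in an orthonormal basis rounded to multiples of $n^{-m-1}$. Since $|\Phi(\mathcal S_\Gamma)|\le n$, this part has $\exp(O(nL/R))$ values. As $DL^2/R=\kappa/L^3$, item (i) follows.

\emph{Step 4: proof of (ii).} Put $\mathcal E=\mathcal S_\Gamma-\mathcal S_{\Gamma'}$. The messages agree, so $\mathcal E$ is supported on $U^m$, and the projection of $\Phi(\mathcal E)$ on $F$ has norm at most $n^{-m}$. The views agree, so every block of $\Phi(\mathcal E)$ has norm $O(R^{(m-2)/2}/M)$.

Let $\phi$ be the projection of $\Phi(\mathcal E)$ on $F^\perp$. For $e\in G$, put $b_e=\Phi(\mathcal U_e)^T\Sigma^{-1}\phi$, with the inverse taken on $F^\perp$. Then $\sum_eb_e\Phi(\mathcal U_e)=\phi$, and
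\begin{equation}\label{bb}
\frac{|b|^2}{\eta^2}\le\frac{2|\phi|^2}{M\eta^2}=O\Big(\frac{nR^{m-2}L^8}M\Big)=o(n\kappa/L).
\end{equation}
The tensor $\mathcal E'=\mathcal E-\sum_eb_e\,\mathcal U_e$ is supported on $U^m$. It satisfies $|\mathcal E'|=O(n)$ and $|\Phi(\mathcal E')|\le n^{-m}$.

Let $\mathsf P_l$ project every mode except the $l$-th orthogonally on $V$. Then $|\mathsf P_l\mathcal E'|^2$ is the sum of the squared norms of $O(1)$ contractions of $\mathcal E'$ with $m-1$ columns of $X$. The columns may be restricted to $U$. A contraction with heavy columns only has norm at most $|\Phi(\mathcal E')|$. Any other has norm at most $\sqrt\zeta\,|\mathcal E'|$. Hence $|\mathsf P_l\mathcal E'|=O(n^{-m})$.

The $\mathsf P_l$ are commuting orthogonal projectors. So $\mathcal E''=\mathcal E'-\prod_l(I-\mathsf P_l)\mathcal E'$ has norm $O(n^{-m})$. Every $\mathsf P_l$ annihilates $\mathcal E'-\mathcal E''$, and therefore $\Sym(\mathcal E'-\mathcal E'')\in\mathbb L_V$. By (\ref{star}),
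\[
\|\Pi_V\Sym\mathcal E\|_*\le|b|/\eta+n^m|\mathcal E''|=|b|/\eta+O(1).
\]
Together with (\ref{bb}), this proves (ii).
\end{proof}

For fixed $n$, the choices in this proof are semialgebraic, so we take them to be Borel functions of $V$.

We prove the lower bound for an oracle stronger than that of Definition \ref{def:method}. A \emph{$k$-round method} names several vectors in each of $k$ rounds, and at most $k'$ vectors in total. After round $t$, it receives $\A v^{m-1}$ for every $v$ in the span $V_t$ of all vectors named so far. By polarization, this includes the Hessian-vector products $(\A v^{m-2})v'$ with $v,v'\in V_t$.

\begin{theorem}\label{th:lower}
Fix $k'\ge k\ge1$, $\sigma\in(1/m,1)$, $0<\theta<\Theta_k(s)$ and $\varepsilon>0$. Let $\delta>0$ be sufficiently small, let $\A$ be given by (\ref{hardA}), and put $x_0=n^{-1/m}\one$. For every randomized $k$-round method, with probability $1-o(1)$ as $n\to\infty$, the tensor $\A$ is positive, $(\A,x_0)\in\mathbb F_n(\sigma,\varepsilon)$, and
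\[
\|\hat x-\bar x\|_{\bar x}\ge\theta\,\|x_0-\bar x\|_{\bar x}.
\]
The term $o(1)$ does not depend on the method.
\end{theorem}

\begin{proof}
We may fix the seed of the method. Put $\hat h_i=(m-1)(n^{1/m}\hat x_i-1)/\delta$. Define $\chi_{k+1}(i)$ by clipping $\hat h_i$ to $[-\|h\|_\infty,\|h\|_\infty]$ and rounding it to a multiple of $1/L$. Let $\mathsf{Bad}$ be the event that (\ref{small}) fails for this colouring. We first show that $\Pr(\mathsf{Bad})=O(1/L)$.

\emph{The real process.} Let $\Pi^t=\Pi_{V_t}-\Pi_{V_{t-1}}$, where $V_0=\{0\}$. The spaces $\mathbb L_{V_t}$ decrease, so the $\Pi^t$ are mutually orthogonal projectors. Put
\[
\mathcal Z_t=\Pi^t(\Sym\mathcal S_\Gamma+\mathcal W-\E\mathcal W).
\]
The tensor $\E\mathcal W$ is known, and $\mathcal D$ depends only on $\omega_{\le1}$. Hence the answers up to round $t$ are functions of $\omega_{\le1},\mathcal Z_1,\ldots,\mathcal Z_t$. The same is true of $V_{t+1}$, and of $\hat x$ when $t=k$. The space $V_1$ is fixed.

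We use the usual Gaussian conditioning argument (cf.\ \cite{SER}). By induction on $t$, given $(\omega,\Gamma,\mathcal Z_1,\ldots,\mathcal Z_{t-1})$, the component of $\mathcal W-\E\mathcal W$ in $\mathbb L_{V_{t-1}}$ is still standard Gaussian. So $\mathcal Z_t$ is conditionally Gaussian on the range of $\Pi^t$, with identity covariance and mean $\Pi^t\Sym\mathcal S_\Gamma$.

\emph{The simulated process.} Draw $(\omega,\Gamma)$ as before and use the same functions, but put
\[
\mathcal Z_t=\Pi^t(\Sym\mathcal S_{\Gamma_t}+\mathcal G_t).
\]
Here the $\mathcal G_t$ are independent standard Gaussian tensors for $\|\cdot\|_*$. The hypergraph $\Gamma_t$ is the first one, in a fixed order of all hypergraphs, that has the same view under $\chi_{V_t}$ and the same message as $\Gamma$. Write $\Pr'$ for the law of this process. By the chain rule for relative entropy and Proposition \ref{prop:cover}(ii), the two laws of $(\omega,\Gamma,\mathcal Z_1,\ldots,\mathcal Z_k)$ satisfy
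\[
\mathrm{KL}(\Pr\,\|\,{\Pr}')\le kn\kappa/(2L).
\]

Now fix $\mathcal G_1,\ldots,\mathcal G_k$, and number the messages by integers up to $\exp(n\kappa/L)$. Substitute any fixed sequence of $k$ such integers for the true messages, taking the first hypergraph whenever none matches. The simulated process then becomes a strategy in the sense of Section \ref{game}, with $\chi_t=\chi_{V_t}$ for $t\le k$. Each run of the simulated process is a run of one of these strategies. Theorem \ref{th:game} and a union bound give
\[
{\Pr}'(\mathsf{Bad})\le\exp(kn\kappa/L-n\kappa/2)\le\exp(-n\kappa/4).
\]
The data-processing inequality for the indicator of $\mathsf{Bad}$ now yields
\[
\Pr(\mathsf{Bad})\le\frac{\mathrm{KL}(\Pr\,\|\,{\Pr}')+\log2}{n\kappa/4}=O(1/L).
\]

\emph{The error.} Suppose that (\ref{small}) holds. By Pinsker's inequality, the empirical law of $(\chi_{k+1},\omega)$ is within $O(L^{-1/2})$ in total variation of a law with the same marginals under which the two are independent given $\omega_{\le k}$. Clipping does not increase the distance to $h(\omega(i))$, and the clipped values are bounded. Therefore
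\[
\frac1n\sum_i\big(\hat h_i-h(\omega(i))\big)^2\ge\|h-\E_\nu[h\mid a_{\le k}]\|_\nu^2-o(1).
\]
On the event of Theorem \ref{th:hard}, we have $\|p\|_{\bar x}^2=(1+O(\delta))\,n^{-1}\sum_i(n^{1/m}p_i)^2$ for every vector $p$. The formula for $\bar x$ in that theorem then gives
\[
\frac{\|\hat x-\bar x\|_{\bar x}}{\|x_0-\bar x\|_{\bar x}}\ge\frac{\|h-\E_\nu[h\mid a_{\le k}]\|_\nu}{\|h\|_\nu}-O(\delta)-o(1),
\]
and $0<\|x_0/\bar x-\one\|_\infty=O(\delta)$. By Proposition \ref{prop:kernel}(iii), the claim follows for small $\delta$.
\end{proof}

We can now collect the upper and lower bounds.

\begin{theorem}\label{th:main}
Let $m\ge2$ and $0<\sigma<1$, and let $s$ be given by (\ref{mus}). The dimension-free local minimax error of randomized methods has the following properties.
\begin{description}
\item[(i)] $\Err_k(\sigma)\ge\Theta_k(s)$ for every $k\ge1$.
\item[(ii)] If $\sigma\ge1/(m-1)$, then $\Err_k(\sigma)=\Theta_k(\sigma)$ for every $k\ge1$.
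\item[(iii)] $\lim_{k\to\infty}\Err_k(\sigma)^{1/k}=q(s)$.
\end{description}
\end{theorem}

\begin{proof}
Item (i) is trivial for $\sigma\le1/m$. Otherwise, Theorem \ref{th:lower} and Fubini's theorem show that every method has expected error ratio at least $\theta(1-o(1))$ on some member of $\mathbb F_n(\sigma,\varepsilon)$. Let $n\to\infty$, and then $\theta\uparrow\Theta_k(s)$. Items (ii) and (iii) follow from (i) and Theorem \ref{th:upper}, since $q$ is increasing.
\end{proof}

\begin{remark}
{\rm(i)} Suppose that the spectral radius is estimated by $\A\hat x^m$ with $\hat x\in\mathbb B_+$, as in \cite{BLWX}. By Proposition \ref{prop:lin}(iii), Theorem \ref{th:lower} and Algorithm \ref{alg}, the optimal factor for this estimate, in the same sense, is $q(s)^2$.

{\rm(ii)} The improved method of \cite{BLWX} uses updates $x^{[m]}\mapsto x^{[m]}+\alpha(g(x)^{[m]}-x^{[m]})$, whose linear part is $I-\alpha(I-T)$. Take $\alpha_j=1/(1-t_j)>1$ without a line search, where the $t_j$ are the zeros of $C_k(2t/\sigma-1)$. This produces the polynomial of Theorem \ref{th:upper}(i). So for $\sigma\ge1/(m-1)$, these steplengths alone attain $\Err_k(\sigma)$.
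\end{remark}

\section{Conclusions}\label{conc}

We have determined how far the convergence factor $\sigma$ of the power-like method can be improved, near the Perron vector and uniformly in the dimension. For $\sigma\ge1/(m-1)$, Chebyshev acceleration is exactly optimal among all randomized methods that use tensor-vector products. For $1/m<\sigma<1/(m-1)$, nonnegativity allows a strictly smaller factor. The factor is zero precisely when $\sigma\le1/m$. Neither Hessian-vector products nor a bounded number of parallel products reduces the number of rounds needed.

The results have two limits. The upper bounds use the value of $\sigma$ and a neighbourhood that depends on $k$. The lower bound concerns methods that return a vector, and it requires $n$ to be very large compared with $k$. We leave open how large $n$ must be, and whether the spectral radius alone can be estimated faster.

\begin{thebibliography}{99}
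\bibitem{AL} O. Axelsson and G. Lindskog, \emph{On the rate of convergence of the preconditioned conjugate gradient method}, Numer. Math., 48 (1986), pp.~499--523.
\bibitem{BS} \'A. Backhausz and B. Szegedy, \emph{On large-girth regular graphs and random processes on trees}, Random Structures Algorithms, 53 (2018), pp.~389--416.
\bibitem{BLWX} X. Bai, D.-H. Li, L. Wu and J. Xu, \emph{Finding the spectral radius of a nonnegative irreducible symmetric tensor via DC programming}, arXiv:2307.13287, 2023.
\bibitem{BN} A. Bakshi and S. Narayanan, \emph{Krylov methods are (nearly) optimal for low-rank approximation}, arXiv:2304.03191, 2023.
\bibitem{BHSV} R.-D. Buhai, Y. Hua, D. Steurer and A. V\'ari-Kakas, \emph{Finding colorings in one-sided expanders}, arXiv:2508.02825, 2025.
\bibitem{CPZ} K. C. Chang, K. Pearson and T. Zhang, \emph{Perron--Frobenius theorem for nonnegative tensors}, Commun. Math. Sci., 6 (2008), pp.~507--520.
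\bibitem{Che} S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan, \emph{Query lower bounds for log-concave sampling}, J. ACM, 71 (2024), Article 29.
\bibitem{CRT} S. Cipolla, M. Redivo-Zaglia and F. Tudisco, \emph{Shifted and extrapolated power methods for tensor $\ell^p$-eigenpairs}, arXiv:1909.11964, 2019.
\bibitem{CK} I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed., Cambridge University Press, 2011.
\bibitem{DEM} M. Derezi\'nski, E. N. Epperly and R. A. Meyer, \emph{The matrix-vector complexity of $Ax=b$}, arXiv:2602.04842, 2026.
\bibitem{DHLZ} Y. Ding, C. Hu, S. Liu and C. Zhou, \emph{Comparing lower and upper spectral gaps of nonnegative symmetric matrices}, arXiv:2611.24742, 2026.
\bibitem{DV} J. Dunagan and S. Vempala, \emph{Optimal outlier removal in high-dimensional spaces}, J. Comput. System Sci., 68 (2004), pp.~335--373.
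\bibitem{FGH} S. Friedland, S. Gaubert and L. Han, \emph{Perron--Frobenius theorem for nonnegative multilinear forms and extensions}, Linear Algebra Appl., 438 (2013), pp.~738--749.
\bibitem{GV} G. H. Golub and R. S. Varga, \emph{Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods}, Numer. Math., 3 (1961), pp.~147--168.
\bibitem{JSS} A. Jambulapati, K. Shiragur and A. Sidford, \emph{Efficient structured matrix recovery and nearly-linear time algorithms for solving inverse symmetric $M$-matrices}, arXiv:1812.06295, 2018.
\bibitem{Nem} A. S. Nemirovsky, \emph{Information-based complexity of linear operator equations}, J. Complexity, 8 (1992), pp.~153--175.
\bibitem{NQZ} M. Ng, L. Qi and G. Zhou, \emph{Finding the largest eigenvalue of a nonnegative tensor}, SIAM J. Matrix Anal. Appl., 31 (2009), pp.~1090--1099.
\bibitem{Sha} O. Shamir, \emph{A simple complexity lower bound for solving $Ax=b$}, arXiv:2609.10874, 2026.
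\bibitem{Sidi} A. Sidi, \emph{Vector Extrapolation Methods with Applications}, SIAM, 2017.
\bibitem{SER} M. Simchowitz, A. El Alaoui and B. Recht, \emph{Tight query complexity lower bounds for PCA via finite sample deformed Wigner law}, in Proc. 50th ACM Symposium on Theory of Computing, 2018.
\bibitem{Tropp} J. A. Tropp, \emph{User-friendly tail bounds for sums of random matrices}, Found. Comput. Math., 12 (2012), pp.~389--434.
\bibitem{XBL} J. Xu, X. Bai and D.-H. Li, \emph{A variational characterization and a line search Newton--Noda method for the unifying spectral problem of nonnegative tensors}, arXiv:2512.20031, 2025.
\end{thebibliography}

\end{document}
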